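# On the Exact Convergence Rate and Boundary Bias of Local Tangent Space Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Ting and Jordan showed that continuous versions of Local Tangent Space Alignment (LTSA) and Hessian LLE agree in the weak operator topology, and they derived a boundary condition for both. We determine the exact rate of convergence, in operator norm, of the LTSA matrix computed from data. For $n$ random points on an $m$-dimensional manifold with boundary and neighborhoods of radius $h$, the resolvent error is bounded above and below by multiples of $h+1/(nh^m)$. The best rate is therefore $n^{-1/(m+1)}$. We compute the order-$h$ bias of each eigenvalue as a boundary integral and remove it by extrapolation. When the manifold has isometric coordinates, LTSA recovers them at the faster rate $n^{-2/(m+1)}$, without convexity. The same results hold for every mixture of the two methods that gives LTSA a fixed positive weight.

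## 1 Introduction

Local spectral methods for nonlinear dimensionality reduction assemble a matrix from small neighborhoods of a point cloud and return its bottom eigenvectors. Ting & Jordan (2018) classified such methods by their limit operators and boundary conditions. Their main results, Theorems 3 and 4, concern LTSA (Zhang & Zha, 2004) and Hessian LLE, or HLLE (Donoho & Grimes, 2003). They state that the difference of the two continuous operators tends weakly to zero, and that both diverge at the boundary unless a second-order condition holds.

These statements set aside sampling and tangent space estimation, and weak convergence does not control eigenvalues or eigenvectors. They leave open how accurate the algorithm is and how its radius should be chosen. Table 1 summarizes our answers.

| Quantity | Error at radius $h$ | Resulting rate |
|---|---|---|
| Resolvent in operator norm | $\asymp h+1/(nh^m)$ | $n^{-1/(m+1)}$, exact |
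| Eigenvalues, less a boundary term | $O_P(h^2+1/(nh^m))$ | $n^{-2/(m+2)}$ |
| Isometric coordinates | $O_P(h^2+1/(nh^{m-1}))$ | $n^{-2/(m+1)}$ |

*Table 1: Accuracy of LTSA with estimated tangent spaces on a manifold with boundary.*

Earlier analyses of LTSA study the null space of the alignment matrix, its spectral gap and its perturbation (Zhang & Zha, 2004; Li et al., 2007; Smith et al., 2008). For LLE with boundary, Wu & Wu (2023) prove pointwise convergence, and Lyons (2025) studies the spectrum of the resulting operator. Spectral rates are known for graph Laplacians, whose limit has order two (Peoples & Harlim, 2021; Armstrong & Venkatraman, 2023; García Trillos et al., 2025; Bae & Polonik, 2026). We know of no earlier two-sided rate or eigenvalue expansion for LTSA.

Two observations drive the proofs. First, the sampling error has size $(nh^m)^{-1/2}$ in the norm dual to the LTSA energy, and only its square enters the resolvent. Second, the local residuals of a function obeying the boundary condition average to zero, at leading order, on every slice parallel to the boundary. This makes the boundary bias explicit.

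The slice average is Ting and Jordan's idea. We also borrow interpolation maps (Burago et al., 2014), the gluing of local fits (Melenk & Babuška, 1996), dual-norm consistency (García Trillos et al., 2025), and the classical Aubin–Nitsche duality argument.

## 2 Preliminaries

### 2.1 Assumptions

Let $M\subset\mathbb R^d$ be a smooth, compact, connected manifold of dimension $m\ge2$ with smooth, possibly empty, boundary. The points $X_1,\dots,X_n$ are independent with law $\mu=\rho\,dV$, where $\rho$ is smooth and positive. Put
$$k=nh^m,\qquad \varepsilon=h+1/k .$$
We assume $h\le h_0$ and $k\ge C_0\log n$, with $h_0$ small and $C_0$ large depending on $M$ and $\rho$. The symbol $O_P$ refers to any such sequence with $h\to0$.

The inner product of $L^2(\mu)$ is $\langle\cdot,\cdot\rangle$, and $\langle f,g\rangle_n=\frac1n\sum_i f_ig_i$. Smooth functions are identified with their vectors of sample values.

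### 2.2 Constructions

Let $B_x=\{y\in M:|y-x|\le h\}$ and $\mathcal N_i=\{j:X_j\in B_{X_i}\}$. Compute the top $m$ principal components of the points in $\mathcal N_i$. Let $Q_i$ and $Q_i'$ be the residual projections in $\mathbb R^{\mathcal N_i}$ for regression on polynomials in these components, of degree at most one and two respectively. The LTSA and HLLE matrices are
$$L_n=\frac1{kh^4}\sum_iQ_i,\qquad L_n^{\rm HLLE}=\frac1{kh^4}\sum_i(Q_i-Q_i').$$
To compare matrices with operators, define $R:L^2(\mu)\to\mathbb R^n$ by letting $(Ru)_i$ be the $\mu$-average of $u$ over $B_{X_i}$.

### 2.3 Local coordinates

Let $z=z_x(y)$ be the projection of $(y-x)/h$ onto $T_xM$. Let $b(x)$ be the geodesic distance to $\partial M$. Near the boundary put $\eta=\nabla b$ and choose orthonormal axes with $z_m=z\cdot\eta$. Write $D$ for the unit ball, $\omega_m$ for its volume, and $D_s=D\cap\{z_m\ge-s\}$.

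For a symmetric tensor $H$, let $q_H(z)=\frac12H(z,z)$. Its residual after affine regression over $D$ is $r_H=q_H-\frac{\operatorname{tr}H}{2(m+2)}$. The fourth moments of the ball give
$$W(H,H'):=\int_Dr_Hr_{H'}\,dz=c_m\Big(H:H'-\frac{\operatorname{tr}H\operatorname{tr}H'}{m+2}\Big),\qquad c_m=\frac{\omega_m}{2(m+2)(m+4)}.$$

## 3 Analysis of LTSA

### 3.1 Convergence to a differential operator

Let $L$ be the self-adjoint operator on $L^2(\mu)$ associated with
$$E(u,v)=\int_M\rho^2\,W(\nabla^2u,\nabla^2v)\,dV,\qquad u,v\in H^2(M).$$
With $\sigma=\rho^2(\nabla^2u-\frac{\Delta u}{m+2}I)$, integration by parts gives $Lu=c_m\rho^{-1}\operatorname{div}\operatorname{div}\sigma$ and the natural boundary conditions
$$\nabla^2u(\eta,\eta)=\frac{\Delta u}{m+2},\tag{1}$$
$$(\operatorname{div}\sigma)\cdot\eta+\operatorname{div}_{\partial M}(\sigma\eta)^{\rm tan}=0.\tag{2}$$

Ting and Jordan give the constant in (1) as $(m+1)/2$ in their text and $(m+1)/(m+2)$ in their appendix. Their simulation supports (1). For $m=2$ it finds the null vector $(0.935,-0.346,0)$, and (1) predicts $(0.949,-0.316,0)$.

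Put $G=(1+L)^{-1}$ and $G_n=(1+L_n)^{-1}$. Since $W$ is positive definite, the form $E+\langle\cdot,\cdot\rangle$ is coercive on $H^2(M)$. Elliptic regularity for coercive forms gives $\|Gg\|_{H^{s+4}}\le C_s\|g\|_{H^s}$ for integers $s\ge0$ (Lions & Magenes, 1972, Ch. 2). Let $\lambda_j$ and $\lambda_{n,j}$ be the eigenvalues of $L$ and $L_n$ in increasing order.

**Theorem 1.** *There are constants $c,C>0$, depending only on $M$ and $\rho$, such that*
$$\mathbb E\|G_n-RGR^*\|\le C\varepsilon,\qquad \mathbb E\max_{j\le n}\Big|\frac1{1+\lambda_{n,j}}-\frac1{1+\lambda_j}\Big|\le C\varepsilon .$$
*If $\partial M\ne\emptyset$, then also $\mathbb E\|G_n-RGR^*\|\ge c\varepsilon$, and there is a fixed smooth $g$ with $\mathbb E\|G_ng-Gg\|_n\ge c\varepsilon$.*

The last assertion shows that the lower bound does not come from the choice of $R$. The proof is in Appendix D.

### 3.2 Boundary behavior

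For $u$ satisfying (1), with $H=\nabla^2u$, define
$$\mathcal B(u)=\int_{\partial M}\rho^2\Big(\frac12\int_D|z_m|\,r_H^2\,dz+\gamma_m|(H\eta)^{\rm tan}|^2\Big),\qquad \gamma_m=\int_0^1\frac{\big(\int_{D_s}z_mz_1^2\,dz\big)^2}{\int_{D_s}z_1^2\,dz}\,ds .$$
This is positive unless $\nabla^2u$ vanishes on $\partial M$.

**Theorem 2.** *Let $\lambda=\lambda_{j+1}=\dots=\lambda_{j+\nu}$ have multiplicity $\nu$, and let $\beta_1\ge\dots\ge\beta_\nu\ge0$ be the eigenvalues of $\mathcal B$ on its eigenspace. Then*
$$\lambda_{n,j+l}=\lambda-h\beta_l+O_P(h^2+1/k),\qquad 1\le l\le\nu .$$
*If $P_n$ projects onto the corresponding eigenvectors of $L_n$, then $\|u-P_nu\|_n=O_P(\varepsilon)$ for each $u$ in the eigenspace. If $\partial M\neq\emptyset$, then $\beta_1>0$ for infinitely many $\lambda$.*

### 3.3 Isometric coordinates

The residuals of an isometric coordinate have size $h^3$. Together with a spectral gap, this bounds the embedding error by $O(h)$. The leading residual is odd, however, while the residual of a quadratic is even. Their orthogonality gains a further factor $\varepsilon$.

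**Theorem 3.** *Let $\varphi$ be a Riemannian isometry from $M$ onto a domain in $\mathbb R^m$. If $P_n$ projects onto the bottom $m+1$ eigenvectors of $L_n$, then*
$$\|\varphi-P_n\varphi\|_n=O_P(h\varepsilon).$$
*For $h\asymp n^{-1/(m+1)}$, the LTSA output thus recovers $\varphi$ up to an affine map with error $O_P(n^{-2/(m+1)})$.*

## 4 Equivalence of HLLE and LTSA

The two methods can be exchanged in any fixed proportion short of one. The limit, the rates and the first-order boundary bias all stay the same.

**Theorem 4.** *For fixed smooth $u,v$, we have $\langle u,(L_n-L_n^{\rm HLLE})v\rangle_n=O_P(h^2)$. For each fixed $\theta\in(0,1]$, Theorems 1–3 hold for $\theta L_n+(1-\theta)L_n^{\rm HLLE}$, with the same $L$ and $\mathcal B$ and with constants depending on $\theta$.*

## 5 An alternate construction

Run LTSA at radii $h$ and $2h$. By Theorem 2, including at multiple eigenvalues,
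$$2\lambda_{n,j}(h)-\lambda_{n,j}(2h)=\lambda_j+O_P(h^2+1/k).$$
The choice $h\asymp n^{-1/(m+2)}$ gives the rate $n^{-2/(m+2)}$. This correction does not require locating the boundary.

## 6 Discussion

Our results concern noiseless samples and neighborhoods of fixed radius. They make no spectral claim for HLLE alone, since Lemma 3 below needs the full affine residual. We have not shown that the bound in Theorem 3 is sharp. For convex domains, a mesh-based version of Isomap attains the faster rate $(\log n/n)^{2/m}$ (Arias-Castro & Chau, 2020). LTSA would match it, without convexity, if the term $h/k$ in Theorem 3 could be removed.

# Appendices

## A Sampling estimates

Put $\delta=h+k^{-1/2}$. Then $\varepsilon\le\delta\le2\sqrt\varepsilon$, and $n^{-1/2}\le hk^{-1/2}\le\delta\varepsilon$ because $m\ge2$.

The letter $Z$ denotes a nonnegative random variable with $\mathbb EZ^p\le C_p$ for every $p$, uniformly in $n$ and $h$. Like $C$, it may change from line to line. Both may depend on functions declared *fixed*, but on no other test function.

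**Local suprema.** Let $g^*(x)=\sup_{B_x}|g|$, and put
$$g_s^*=\sum_{l\le s}(\nabla^lg)^*,\qquad \|g\|_{s,*}=\|g_s^*\|_{L^2}.$$
Enlarging the radius by a constant factor changes the $L^p$ norms of $g^*$ by a constant factor, and we do so without comment. Let $\chi$ be the indicator of the strip $\{b\le2h\}$, and let $m'=m/(m-1)$. Then
$$\|g^*\|_{L^{2m'}}\le C\|g\|_{1,*},\qquad \|\chi g^*\|_{L^2}\le C\sqrt h\,\|g\|_{1,*}.\tag{3}$$
Indeed, $g^*\le|g|+Ch(\nabla g)^*$. Apply the Sobolev and trace inequalities to the first term. For the second, a covering by $h$-balls gives $\|(\nabla g)^*\|_{L^{2m'}}\le Ch^{-1/2}\|(\nabla g)^*\|_{L^2}$.

**The good event.** Let $N_{\max}$ be the largest number of sample points in any $B_x$. Fix a small $c_0<1/64$. Let $\Omega$ be the event that $N_{\max}\le Ck$ and every ball of radius $c_0h$ centered on $M$ contains at least $ck$ points. Chernoff's bound and a net give $\mathbb P(\Omega^c)\le n^{-3}$ and $N_{\max}\le Zk$.

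On $\Omega$ we have $\frac1n\sum_i|g(X_i)|^p\le C\|g^*\|_{L^p}^p$. We also have the *Gram bound*: on any ball about $x$ of radius between $h/4$ and $h$, the Gram matrix of $(1,z_x)$ under $\frac1k\sum_j\delta_{X_j}$ has eigenvalues in $[c,C]$. For the lower bound, use the points near the vertices of a nondegenerate simplex of size comparable to $h$ in that ball.

Fix a maximal $h/16$-separated set $\{x_\alpha\}\subset M$, with Voronoi cells $V_\alpha$. Each cell has volume $\asymp h^m$ and, on $\Omega$, contains $\asymp k$ points.

**Local averages.** For a bounded deterministic kernel $K$, possibly vector valued, write
$$\hat K_i=\frac1k\sum_{j\in\mathcal N_i}K(X_i,X_j),\qquad \bar K(x)=h^{-m}\int_{B_x}K(x,y)\,d\mu(y).$$
Direct calculation and Rosenthal's inequality give
$$\big|\mathbb E[\hat K_i-\bar K(X_i)\mid X_i]\big|\le C/k,\qquad \mathbb E\big[|\hat K_i-\bar K(X_i)|^p\mid X_i\big]\le C_pk^{-p/2}.\tag{4}$$
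Suppose variables $\xi_i$ have all $L^p$ norms $O(k^{-1/2})$. Hölder's inequality with exponents $2m$ and $2m'$, together with (3), gives on $\Omega$
$$\|\xi g\|_n\le Zk^{-1/2}\|g\|_{1,*}.\tag{5}$$
The same holds for sums over cells with weights $h^m$. No independence of the $\xi_i$ is needed.

**Lemma 1.** *Let $\Phi(x,\cdot)$ be deterministic and bounded in $C^2$, uniformly in $x$ and $h$. Define the signed measure*
$$\zeta=\frac1n\sum_i\Phi(X_i,\hat K_i)\,\delta_{X_i}-\Phi(x,\bar K(x))\,\mu(dx).$$

(a) *The measure $\mathbb E\zeta$ has density $O(1/k)$. If $U$ lies in a ball of radius $t\ge h$, then $\|\zeta(U)-\mathbb E\zeta(U)\|_{L^p}\le C_p(t^m/n)^{1/2}$.*

(b) *On $\Omega$, all smooth $g_1,g_2$ satisfy $|\int g_1g_2\,d\zeta|\le Z\varepsilon\|g_1\|_{2,*}\|g_2\|_{2,*}$.*

*Proof.* (a) The first claim follows from Taylor's formula and (4). Let $Y=\zeta(U)$, and let $Y^{(l)}$ be its value when $X_l$ is replaced by an independent copy $X_l'$. The moment Efron–Stein inequality (Boucheron et al., 2005) states that, for $p\ge2$,
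$$\|Y-\mathbb EY\|_{L^p}\le C_p\|\sqrt{\mathcal V}\|_{L^p},\qquad \mathcal V=\sum_l\mathbb E[(Y-Y^{(l)})^2\mid X_1,\dots,X_n].$$
Removing or adding a point changes its own summand by $C/n$, and at most $N_{\max}$ other summands by $C/(nk)$ each. Nothing changes unless the point is within $h$ of $U$. At most $CN_{\max}(t/h)^m$ sample points are that close, and $X_l'$ is that close with probability at most $Ct^m$. Hence $\mathcal V\le C(1+N_{\max}/k)^3t^m/n$.

(b) Put $g=g_1g_2$. The embedding $W^{2,1}\subset W^{1,m'}$ gives
$$\|g\|_{W^{1,m'}}+\|(\nabla g)^*\|_{L^1}\le C\|g_1\|_{2,*}\|g_2\|_{2,*}.$$
By (a), it suffices to treat $\zeta_0=\zeta-\mathbb E\zeta$. On $\Omega$ its total variation on each cell is $O(h^m)$. Replacing $g$ by its cell averages therefore costs $Ch\|(\nabla g)^*\|_{L^1}$.

Group the cells into blocks by assigning $x_\alpha$ to the nearest point of a maximal $\sqrt h$-separated set. Let $\tilde g$ be the block average of $g$. Let $\zeta_{\rm cell}$ and $\zeta_{\rm block}$ be the piecewise constant densities of $\zeta_0$ on the two partitions. What remains is
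$$\int\zeta_{\rm cell}(g-\tilde g)\,dV+\int\zeta_{\rm block}\,g\,dV .$$
Part (a) gives
$$\|\zeta_{\rm cell}\|_{L^m}\le Zk^{-1/2},\qquad \|\zeta_{\rm block}\|_{L^m}\le Zk^{-1/2}h^{m/4}.$$
Poincaré's inequality gives $\|g-\tilde g\|_{L^{m'}}\le C\sqrt h\|\nabla g\|_{L^{m'}}$. Both integrals are thus at most $Z\sqrt{h/k}\,\|g\|_{W^{1,m'}}$, and $\sqrt{h/k}\le\varepsilon$. ∎

Each function $\Phi$ used below is smooth near a compact set that contains $\bar K(x)$ and, on $\Omega$, all $\hat K_i$. We multiply it by a cutoff before applying the lemma. From now on, inequalities involving the sample are asserted on $\Omega$.

## B Local fits

Put $\langle f,g\rangle_i=\frac1k\sum_{j\in\mathcal N_i}f_jg_j$ and
$$E_n(f,g)=\langle f,L_ng\rangle_n=\frac1{nh^4}\sum_i\langle Q_if,Q_ig\rangle_i .$$
Let $A_n=E_n+\langle\cdot,\cdot\rangle_n$ and $A=E+\langle\cdot,\cdot\rangle$. We abbreviate $E_n(f,f)$ to $E_n(f)$, and likewise for the other forms. Put $\|f\|_A^2=A_n(f)$.

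Let $\hat{\mathfrak m}_i$ and $\mathfrak m(x)$ be $\hat K_i$ and $\bar K(x)$ when $K$ lists the monomials in $z_x(y)$ of degree at most six. Put $\xi_i=|\hat{\mathfrak m}_i-\mathfrak m(X_i)|$.

The normal part of $(y-x)/h$ is $z^\perp=\frac h2\mathrm{II}(z,z)+O(h^2)$, where $\mathrm{II}$ is the second fundamental form. The volume element in the variable $z$ is $h^m(1+O(h^2))$. Hence the image of $h^{-m}\mu|_{B_x}$ under $z_x$ is, in total variation,
$$\begin{aligned}&\rho(x)1_{D_{b(x)/h}}\,dz+O(h)&&\text{for all }x,\\ &(\rho(x)+h\nabla\rho(x)\cdot z)1_D\,dz+O(h^2)&&\text{off the strip}.\end{aligned}\tag{6}$$

Let $Q_i^0$ be the residual projection for regression on the true coordinates $(1,z)$. Let $r_{s,H}$ be the residual of $q_H$ after affine regression over $D_s$, so that $r_{s,H}=r_H$ for $s\ge1$.

**Lemma 2.** *For smooth $u$, with $H=\nabla^2u(X_i)$ and $s=b(X_i)/h$, we have in the norm $\|\cdot\|_i$*
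$$h^{-2}Q_iu=Q_i^0q_H+O(hu_3^*(X_i))=r_{s,H}+O\big(\xi_i|H|+hu_3^*(X_i)\big).\tag{7}$$
*For fixed $u$, let $\tau_x$ be the cubic term of its Taylor series in tangent coordinates at $x$. Then*
$$h^{-2}Q_iu=Q_i^0(q_H+hp_i)+O(h^2),\qquad p_i=\tau_{X_i}(z)-\tfrac12(\vartheta_i\nabla u)\cdot\mathrm{II}(z,z),\tag{8}$$
*where $\vartheta_i=\frac12\operatorname{Cov}(\mathrm{II}(z,z),z)\operatorname{Cov}(z,z)^{-1}$ and covariances are taken over $\mathcal N_i$.*

*Proof.* Split the covariance of $z+z^\perp$ into tangent and normal blocks. They satisfy $C_{TT}\succeq cI$, $C_{NT}=O(h)$ and $C_{NN}=O(h^2)$. By the Davis–Kahan theorem, the principal plane is the graph of a linear map $\Theta=O(h)$. Its invariance reads
$$C_{NT}+C_{NN}\Theta=\Theta(C_{TT}+C_{TN}\Theta),$$
so $\Theta=h\vartheta_i+O(h^2)$. The principal components are therefore affinely equivalent to
$$\hat z=z+\Theta^Tz^\perp=z+\tfrac{h^2}2\vartheta_i^T\mathrm{II}(z,z)+O(h^3).$$
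In particular, $\|Q_i-Q_i^0\|\le Ch^2$ by the Gram bound.

The Christoffel symbols of tangent coordinates vanish at the center, so
$$u=u(X_i)+h\nabla u\cdot z+h^2q_H+O(h^3u_3^*).$$
For fixed $u$ the remainder is $h^3\tau_{X_i}+O(h^4)$. Since $Q_i$ annihilates $1$ and $\hat z$, we obtain (8) and the first part of (7). The regression coefficients are Lipschitz functions of the moments where the Gram bound holds. With (6), this gives the second part. ∎

The quantities
$$\Phi_0[H,H']=\langle Q_i^0q_H,Q_i^0q_{H'}\rangle_i,\qquad \Phi_1[H']=\langle Q_i^0p_i,Q_i^0q_{H'}\rangle_i$$
depend on the sample only through $X_i$ and, smoothly, $\hat{\mathfrak m}_i$. Evaluated at $(x,\mathfrak m(x))$, they satisfy
$$\begin{aligned}&\Phi_0=\rho\int_{D_s}r_{s,H}r_{s,H'}\,dz+O(h)&&\text{for all }x,\text{ with }s=b(x)/h,\\ &\Phi_0=\rho W+O(h^2),\qquad\Phi_1=O(h)&&\text{off the strip},\end{aligned}\tag{9}$$
for bounded $H,H'$. This follows from (6) and parity. The order-$h$ term of $\Phi_0$ is $\int_Dr_Hr_{H'}\nabla\rho\cdot z\,dz=0$. For the uniform measure on $D$ we have $\vartheta=0$, and the residual of $\tau_x$ is odd, so $\Phi_1=0$.

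**Lemma 3.** *There is a linear map $J:\mathbb R^n\to C^\infty(M)$ such that*
$$\|Jf\|_{2,*}+h^{-2}\|f-Jf\|_n\le C\|f\|_A .$$
*Within distance $2h$ of any $x_\alpha$, the function $Jf$ lies in a deterministic space of dimension at most $C$.*

*Proof.* Let $\|f\|_\alpha^2=\frac1k\sum f_j^2$, summed over $|X_j-x_\alpha|\le h/2$. Call a function *$\alpha$-affine* if it is affine in $z_{x_\alpha}$. Let $a_\alpha$ be the best $\alpha$-affine fit to $f$ in this norm, with slope $v_\alpha\in T_{x_\alpha}M$ in the variable $y$. The Gram bound gives $|a_\alpha(x_\alpha)|+h|v_\alpha|\le C\|f\|_\alpha$. Put
$$e_\alpha=h^{-2}\|f-a_\alpha\|_\alpha+\|f\|_\alpha .$$

If $X_i\in V_\alpha$, all points used by $\|\cdot\|_\alpha$ belong to $\mathcal N_i$. The fit $(1-Q_i)f$ has a slope $v$ in the principal plane, with $h|v|\le C\|f\|_i$. At $x_\alpha$, the normal parts of $v$ and of $y-x_\alpha$ are $O(h|v|)$ and $O(h^2)$. This fit is thus within $Ch^2\|f\|_i$ of an $\alpha$-affine function, so
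$$e_\alpha\le h^{-2}\|Q_if\|_i+C\|f\|_i.$$
Squaring and summing over the at least $ck$ points of each cell gives
$$h^m\sum_\alpha e_\alpha^2\le C\|f\|_A^2.\tag{10}$$

Suppose $|x_\alpha-x_\beta|\le h/4$. Then $a_\beta-a_\alpha=\ell+v_\beta^\perp\cdot(y-x_\alpha)$, where $\ell$ is $\alpha$-affine and $v_\beta^\perp$ is normal at $x_\alpha$. We have $|v_\beta^\perp|\le Ch|v_\beta|\le Ce_\beta$. Within $h$ of $x_\alpha$, the $l$-th derivative of the last term is therefore $O(h^{2-l}e_\beta)$ for $l\le2$. Both fits use the points within $h/4$ of $x_\alpha$, so $\ell$ has norm at most $Ch^2(e_\alpha+e_\beta)$ on those points. The Gram bound now gives, on $V_\alpha$,
$$|\nabla^l(a_\beta-a_\alpha)|\le Ch^{2-l}(e_\alpha+e_\beta),\qquad l\le2 .$$
Also $|\nabla^2a_\alpha|=|v_\alpha\cdot\mathrm{II}|\le Ch|v_\alpha|\le Ce_\alpha$ there.

Take a deterministic smooth partition of unity $\psi_\alpha$, supported within $h/8$ of $x_\alpha$, with $|\nabla^l\psi_\alpha|\le Ch^{-l}$. Set $F=Jf=\sum_\beta\psi_\beta a_\beta$. Writing $F=a_\alpha+\sum_\beta\psi_\beta(a_\beta-a_\alpha)$ on $V_\alpha$ gives
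$$|\nabla^2F|+h^{-2}|F-a_\alpha|+|F|\le C\sum_{|x_\beta-x_\alpha|\le h/4}e_\beta .$$
With (10), this proves all the required bounds except the one on $(\nabla F)^*$. That bound follows from $\|\nabla F\|\le C(\|F\|+\|\nabla^2F\|)$ and $(\nabla F)^*\le|\nabla F|+Ch(\nabla^2F)^*$. The last assertion holds because boundedly many $\psi_\beta$ meet any $2h$-ball. ∎

## C Consistency of the energy

For $f\in\mathbb R^n$, put $F=Jf$, $w=h^{-2}(f-F)$, and
$$T(x,y)=h^{-2}\big(F(y)-F(x)-\nabla F(x)\cdot(y-x)\big),\qquad \phi_i=T(X_i,\cdot)+w .$$
On $B_x$ we have $|T(x,\cdot)|\le CF_2^*(x)$, so $\frac1n\sum_i\|\phi_i\|_i^2\le C\|f\|_A^2$. Since $Q_iz=O(h^2)$, we have $h^{-2}Q_if=Q_i\phi_i+O(h|\nabla F(X_i)|)$. Therefore
$$E_n(u,f)=\frac1n\sum_i\langle h^{-2}Q_iu,\phi_i\rangle_i+O(h)E_n(u)^{1/2}\|f\|_A.\tag{11}$$

A *profile* $\pi(x,s,z)$ is a fixed polynomial in $z\in T_xM$ of degree at most three. Its coefficients are smooth in $x$, uniformly in $s\ge0$. They are continuous in $s$ and constant for $s\ge1$. Values with $s<1$ are needed only near $\partial M$. Define
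$$D_{s,t}=\{z\in D:\ s-tz_m\ge0,\ \ s+(1-t)z_m\ge0\},$$
$$\Sigma(x,s)=\int_0^1(1-t)\int_{D_{s,t}}\pi(x,s-tz_m,z)\,z\otimes z\,dz\,dt,\qquad \kappa(x,s)=\int_{D_{s,1}}\pi(x,s-z_m,z)\,dz .$$
For $s\ge2$ these reduce to $\frac12\int_D\pi\,z\otimes z$ and $\int_D\pi$.

**Lemma 4.** *For a profile $\pi$, all smooth $g$ and all $f$,*
$$\begin{aligned}\frac1n\sum_ig(X_i)\langle\pi(X_i,b(X_i)/h,z),\phi_i\rangle_i&=\int\rho^2g\,\Sigma(x,b/h):\nabla^2F\,dV+\langle\rho g\,\kappa(\cdot,b/h),w\rangle_n\\&\quad+O(Z\delta)\|g\|_{1,*}\|f\|_A .\end{aligned}$$

*Proof.* Write $P(x,y)=\pi(x,b(x)/h,z_x(y))$. Each cost below is to be multiplied by $\|g\|_{1,*}\|f\|_A$.

*The terms in $w$.* Their sum is
$$\frac1n\sum_jw_j\,\frac1k\sum_{i\in\mathcal N_j}g(X_i)P(X_i,X_j).$$
Replacing $g(X_i)$ by $g(X_j)$ costs $Ch$. By (4) and (5), replacing the average of $P$ by $h^{-m}\int_{B_{X_j}}P(x,X_j)\,d\mu(x)$ costs $Zk^{-1/2}$.

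*The terms in $T$.* On $\{x\in V_\alpha,\ y\in B_x\}$, the kernel $PT$ lies in a deterministic space of bounded dimension, by Lemma 3. Choose an Auerbach basis for the supremum norm. The basis kernels have norm one, and the coefficients of $PT$ are at most $CF_2^*(x_\alpha)$.

Apply Lemma 1(a) to each basis kernel with $U=V_\alpha$. The empirical sum of $PT$ over the cell then differs from its integral by at most $h^m\xi_\alpha F_2^*(x_\alpha)$. Here $\xi_\alpha$ does not depend on $f$ and has all $L^p$ norms $O(k^{-1/2})$. Replace $g$ by $g(x_\alpha)$ on each cell, sum using (5), and restore $g$. At a cost $Z\delta$, these terms become
$$h^{-m}\int_M\int_{B_x}g(x)P(x,y)T(x,y)\,d\mu(y)\,d\mu(x).$$

*The integrals.* Use a fixed partition of unity, with interior charts and Fermi charts. In a Fermi chart, $M$ is locally a half-space and $b$ is the last coordinate. Write $y=x+hz$ in the chart and regard $z$ as a tangent vector at $x$. Then $z_x(y)=z+O(h)$, and the ambient distance is $h|z|+O(h^2)$. In a Fermi chart, $b(y)=b(x)+hz_m$ exactly.

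Since $T(x,\cdot)$ and its gradient vanish at $x$, Taylor's formula gives
$$T(x,y)=\int_0^1(1-t)\,\nabla^2F(x+thz)(z,z)\,dt+O(hF_2^*(x)).$$
Take $x+thz$ as the new variable of integration, and let $s$ be the value of $b/h$ there. The conditions $x,y\in M$ become the two inequalities defining $D_{s,t}$, and the second argument of $\pi$ becomes $s-tz_m$.

All other dependence on $x$ is through $g$, smooth coefficients and the ellipsoid $|z|\le1$. Moving these to the new point costs $Ch$. This gives the term in $\Sigma$. The same substitution with $t=1$ gives
$$h^{-m}\int_{B_y}P(x,y)\,d\mu(x)=\rho(y)\kappa(y,b(y)/h)+O(h).\qquad∎$$

For smooth $u$, with $H=\nabla^2u$, define
$$\mathcal D(u)=\int_M\Big(\frac1{\omega_m}\int_D\big(1+(m+2)|z|^2\big)r_H^2\,dz-r_H(0)^2\Big)d\mu .$$

**Proposition 5.** *For all smooth $u,v$ and all $f\in\mathbb R^n$:*

(i) $|E_n(u,v)-E(u,v)|\le Z\varepsilon\|u\|_{4,*}\|v\|_{4,*}$;

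(ii) $|E_n(u,f)-E(u,Jf)|\le Z\sqrt\varepsilon\,\|u\|_{3,*}\|f\|_A$.

*If $u$ is fixed and satisfies (1), then:*

(iii) $|E_n(u,f)-E(u,Jf)|\le Z\delta\|f\|_A$;

(iv) $|E_n(u)-E(u)+h\mathcal B(u)+\mathcal D(u)/k|\le Z\delta\varepsilon$.

*If $u$ is fixed and $\nabla^2u=0$, then:*

(v) $|E_n(u,v)|\le Zh\varepsilon\|v\|_{4,*}$ *and* $|E_n(u,f)|\le Zh\sqrt\varepsilon\,\|f\|_A$.

*Proof.* We expand tensors in ambient coordinates, so that their components are scalar functions on $M$.

**(i)** By (7),
$$E_n(u,v)=\frac1n\sum_i\Phi_0[\nabla^2u(X_i),\nabla^2v(X_i)]+O(h)\|u\|_{3,*}\|v\|_{3,*}.$$
Apply Lemma 1(b) to the components of the two Hessians, and then (9). The strip contributes $O(h)\|u\|_{3,*}\|v\|_{3,*}$ by (3).

**(ii)** By (7) and (5), we may replace $h^{-2}Q_iu$ in (11) by $r_{s,H}$ at a cost $Z\delta\|u\|_{3,*}\|f\|_A$. The polynomial $r_{s,H}$ is a finite sum of products $g\pi$, with $g$ a component of $\nabla^2u$. Thus Lemma 4 applies. Off the strip, the summed quantities satisfy $\kappa=0$ and $\Sigma:H'=W(H,H')$. On the strip they are $O(|H|)$, and (3) bounds their contribution by $C\sqrt h\|u\|_{3,*}\|f\|_A$.

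**(iii)** We improve the estimate on the strip. On a slice of $D$ with $z_m$ fixed, each $z_a^2$ with $a<m$ has mean $(1-z_m^2)/(m+1)$. The slice mean of $q_H$ is therefore
$$\frac12\Big(H_{mm}z_m^2+\frac{1-z_m^2}{m+1}\sum_{a<m}H_{aa}\Big).$$
Under (1) this is the constant $\frac{\operatorname{tr}H}{2(m+2)}$. Hence $r_H$ has mean zero on every slice, and is orthogonal to $1$ and $z_m$ on every $D_s$. Regressing on the remaining coordinates gives
$$r_{s,H}=r_H-\frac{\int_{D_s}z_mz_1^2}{\int_{D_s}z_1^2}\sum_{a<m}H_{ma}z_a,\tag{12}$$
which again has mean zero on every slice.

In the strip, (1) holds up to $O(h)$. Each $D_{s,t}$ is a union of slices, on which $s-tz_m$ and $z_m^2$ are constant. It follows that $\kappa=O(h)$ and $\Sigma(\eta,\eta)=O(h)$ there, for every $s$.

It remains to bound $\int\rho^2\Sigma':\nabla^2F\,dV$, where $\Sigma'=\Sigma(x,b/h)-\Sigma(x,2)$ is supported in the strip. In Fermi coordinates, the coefficient of $\partial_m^2F$ is $O(h)$. Every other second derivative contains a tangential derivative, which we integrate by parts. This does not differentiate $b/h$ and creates no boundary term. These terms and the Christoffel terms are bounded by $C\int\chi|\nabla F|$, which is at most $Ch\|f\|_A$ by (3).

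**(iv)** By (8),
$$E_n(u)=\frac1n\sum_i\big(\Phi_0[H,H]+2h\Phi_1[H]\big)+O(h^2).$$
By Lemma 1(a), the sum, with its cutoffs, is within $Zn^{-1/2}$ of its mean. By Lemma 1(a) and (9), the term in $\Phi_1$ has mean $O(h\varepsilon)$.

For $\Phi_0$, condition on $X_i=x$ off the strip. Let $r$ be the affine residual of $q_H$ under $h^{-m}\mu|_{B_x}$, and let $\Gamma$ be the Gram matrix of $(1,z)$ under this measure. Put $a=\langle r,(1,z)\rangle_i=O(\xi_i)$. The least squares identity gives
$$\Phi_0(\hat{\mathfrak m}_i)=\|r\|_i^2-a^T\Gamma^{-1}a+O(\xi_i^3).$$
For the cut-off function this also holds off $\Omega$, because every term is $O(\xi_i^3)$ when $\xi_i\ge c$.

Separating the center point from the other $n-1$ points,
$$\mathbb E\|r\|_i^2=(1-1/n)\Phi_0(\mathfrak m(x))+r(0)^2/k .$$
The summands of $a$ other than the center are independent and centered. By (6), $r=r_H+O(h)$ and $\Gamma=\rho\omega_m\operatorname{diag}(1,I/(m+2))+O(h)$. Hence
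$$\mathbb E\,a^T\Gamma^{-1}a=\frac1{k\omega_m}\int_D\big(1+(m+2)|z|^2\big)r_H^2\,dz+O(\varepsilon/k).$$
In the strip, which has volume $O(h)$, the bias is $O(1/k)$. The mean of the term in $\Phi_0$ is therefore
$$\int\Phi_0(\mathfrak m(x))\,d\mu-\mathcal D(u)/k+O(\delta\varepsilon).$$

By (9), integrating along normals,
$$\int\Phi_0(\mathfrak m(x))\,d\mu=E(u)-h\int_{\partial M}\rho^2\int_0^1\Big(\int_Dr_H^2-\int_{D_s}r_{s,H}^2\Big)ds+O(h^2).$$
Since $r_H$ is even, $\int_0^1\int_{D\setminus D_s}r_H^2\,dz\,ds=\frac12\int_D|z_m|r_H^2\,dz$. Together with (12) and Pythagoras' theorem, this identifies the boundary integral as $\mathcal B(u)$.

**(v)** Now (8) reads $h^{-3}Q_iu=Q_i^0p_i+O(h)$. Thus $E_n(u)\le Ch^2$, and by (7),
$$h^{-1}E_n(u,v)=\frac1n\sum_i\Phi_1[\nabla^2v(X_i)]+O(h)\|v\|_{3,*}.$$
Lemma 1(b), (9) and the bound $\int\chi|\nabla^2v|\le Ch\|v\|_{3,*}$ give the first claim.

Let $\pi(x,z)$ be the affine residual of $\tau_x$ over $D$. It is an odd profile that does not depend on $s$. Comparing moments gives
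$$h^{-3}Q_iu=\pi(X_i,z)+O\big(h+\xi_i+\chi(X_i)\big).\tag{13}$$
The error has root mean square at most $Z\sqrt\varepsilon$. Insert (13) in (11) and apply Lemma 4. By oddness, $\Sigma$ and $\kappa$ vanish off the strip. Their contribution to $h^{-1}E_n(u,f)$ is therefore at most $C\sqrt h\|f\|_A$. ∎

## D Convergence to a differential operator

Extension across the boundary, followed by mollification at scale $h$ in fixed charts, gives a linear map $S$ with
$$\|Su\|_{s,*}\le C\|u\|_{H^s},\qquad \|Su-u\|_{H^{s-1}}\le Ch\|u\|_{H^s},\qquad 1\le s\le4 .$$
Jensen's inequality and $N_{\max}\le Ck$ give $\|R\|\le C$. For smooth $v$ we have $\|Rv-v\|_n\le Ch\|v\|_{1,*}$, and hence $\|Ru-Su\|_n\le Ch\|u\|_{H^1}$. Lemma 1(b) with $\Phi=1$, together with Lemma 3, now gives
$$|\langle Ru,Rv\rangle_n-\langle u,v\rangle|\le Z\varepsilon\|u\|_{H^2}\|v\|_{H^2},\tag{14}$$
$$|\langle u,f\rangle_n-\langle u,Jf\rangle|\le Z\varepsilon\|u\|_{2,*}\|f\|_A.\tag{15}$$

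**Proof of Theorem 1, upper bounds.** Let $\|g\|_n=1$, $v=GR^*g$ and $\tilde v=Sv$. Elliptic regularity gives
$$\|\tilde v\|_{4,*}\le C,\qquad \|\tilde v-v\|_{H^2}+\|\tilde v-Rv\|_n\le Ch.$$
Since $A(v,Jf)=\langle g,RJf\rangle_n$, every $f$ satisfies
$$A_n(G_ng-\tilde v,f)=\langle g,f-RJf\rangle_n+A(v-\tilde v,Jf)+\big[A(\tilde v,Jf)-A_n(\tilde v,f)\big].$$
The first two terms are $O(h)\|f\|_A$. Proposition 5(ii) and (15) bound the third. Taking $f=G_ng-\tilde v$ gives
$$\|G_ng-\tilde v\|_A\le Z\sqrt\varepsilon.\tag{16}$$

Complete the square, and then use Proposition 5(i) and Lemma 1(b):
$$\begin{aligned}\langle g,G_ng\rangle_n&=2\langle g,\tilde v\rangle_n-A_n(\tilde v)+\|G_ng-\tilde v\|_A^2\\&=2\langle g,Rv\rangle_n-A(v)+O(Z\varepsilon)\\&=\langle g,RGR^*g\rangle_n+O(Z\varepsilon).\end{aligned}$$
Both operators are self-adjoint, and $Z$ does not depend on $g$. Hence $\|G_n-RGR^*\|\le Z\varepsilon$.

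The operator $RGR^*$ has the same nonzero eigenvalues as $G^{1/2}R^*RG^{1/2}$. The latter is within $Z\varepsilon$ of $G$ by (14), since $G^{1/2}$ maps $L^2$ boundedly into $H^2$. Weyl's inequality gives the eigenvalue bound.

Off $\Omega$ we have $\|G_n\|\le1$ and $\|R\|^2\le Ch^{-m}\le Cn$. That event contributes $O(n^{-2})=O(\varepsilon)$ to the expectations.

**Lower bounds.** In Fermi coordinates, (1) and (2) can be solved successively for $\partial_\eta^2u$ and $\partial_\eta^3u$. Thus any smooth boundary values of $u$, with $\partial_\eta u=0$, are attained by a smooth function satisfying both conditions. The tangential block of its Hessian is the Hessian of $u|_{\partial M}$. This vanishes identically only if $u|_{\partial M}$ is locally constant. We may therefore choose $u$ with $\mathcal B(u)>0$.

For $H=e\otimes e$ with $|e|=1$, and $m\ge2$,
$$\frac1{\omega_m}\int_Dr_H^2=\frac{m+1}{2(m+2)^2(m+4)}\ge\frac1{4(m+2)^2}=r_H(0)^2 .$$
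The integrand of $\mathcal D$ is thus strictly positive on tensors of rank one. Add $\psi\cos(tx_1)$ to $u$, where $\psi$ is a bump function in an interior chart. This leaves the boundary data unchanged and gives $\mathcal D(u)\ge ct^4-Ct^3$. Fix $t$ so that $\mathcal D(u)>0$.

Put $g=(1+L)u$. By Proposition 5(iv) and $n^{-1/2}\le\delta\varepsilon$,
$$\langle g,G_ng\rangle_n\ge2\langle g,u\rangle_n-A_n(u)\ge\langle g,u\rangle+c\varepsilon-Z\delta\varepsilon.\tag{17}$$
On the other hand, $\langle g,Gg\rangle_n=\langle g,u\rangle+O(Z\delta\varepsilon)$.

To treat $RGR^*$, put $e=R^*g-g$. By (14) and $\|Rg-g\|_n\le Ch$, we have $\langle e,Ge\rangle\le Z\varepsilon^2$. By (6), the average of $u$ over $B_x$ is $u(x)+O(h^2+h\chi(x))$. Hence $|\langle e,u\rangle|\le Ch^2+Zn^{-1/2}$, and
$$\langle g,RGR^*g\rangle_n=\langle g,u\rangle+2\langle e,u\rangle+\langle e,Ge\rangle=\langle g,u\rangle+O(Z\delta\varepsilon).$$
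Subtract either estimate from (17), use $\|g\|_n\le C$, and take expectations on $\Omega$. Both lower bounds follow, because $\delta$ is small when $h_0$ is small and $C_0$ is large. ∎

## E Boundary behavior of the eigenvalues

**Proof of Theorem 2.** By Theorem 1, with probability tending to one,
$$|\lambda_{n,l}-\lambda|\ge c(1+\lambda_{n,l})\qquad\text{for all }l\notin\{j+1,\dots,j+\nu\}.\tag{18}$$
Let $u$ be a unit vector of the eigenspace. It is smooth and satisfies (1). The estimates below are uniform in such $u$, by linearity and polarization from a basis.

Since $E(u,Jf)=\lambda\langle u,Jf\rangle$, Proposition 5(iii) and (15) give
$$|E_n(u,f)-\lambda\langle u,f\rangle_n|\le Z\delta\|f\|_A .$$
Put $e=u-P_nu$ and take $f=\operatorname{sign}(L_n-\lambda)e$. By (18), the left side is at least $c\|e\|_A^2$. Therefore $\|e\|_A\le Z\delta$.

The vectors $e$ and $P_nu$ are orthogonal for both $E_n$ and $\langle\cdot,\cdot\rangle_n$. Proposition 5(iv) then gives
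$$E_n(P_nu)-\lambda\|P_nu\|_n^2=-h\mathcal B(u)+O(Z\delta^2),\qquad \|P_nu\|_n^2=1+O(Z\delta^2).$$
With probability tending to one, $P_n$ thus maps the eigenspace bijectively onto the range of $P_n$. The min-max principle on this $\nu$-dimensional space proves the expansion, since $\delta^2\le2(h^2+1/k)$.

For the eigenvectors, write
$$\big(G_n-(1+\lambda)^{-1}\big)Ru=(G_n-RGR^*)Ru+RG(R^*R-1)u .$$
Both terms have norm at most $Z\varepsilon$, the second by (14). By (18), $\|(1-P_n)Ru\|_n\le Z\varepsilon$. Also $\|Ru-u\|_n\le Ch$, which proves the bound.

Finally, suppose that $\partial M\neq\emptyset$ and $\mathcal B$ vanishes on all but finitely many eigenspaces. Eigenfunction expansions of functions in the domain of $L$ converge in $H^4$. The boundary traces of their Hessians would then span a finite-dimensional space. This is impossible: by Appendix D, the tangential blocks of these traces include the Hessian of every smooth function on $\partial M$, and $\dim\partial M\ge1$. ∎

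## F Isometric coordinates

**Proof of Theorem 3.** Since $M$ is connected, the kernel of $L$ is spanned by $1$ and the components of $\varphi$. By Theorem 1, $\lambda_{n,m+2}\ge c$ with probability tending to one.

Let $u$ be a component of $\varphi$. For $\|g\|_n=1$, take $\tilde v=SGR^*g$ as in Appendix D. Then
$$\langle u-G_nu,g\rangle_n=E_n(u,G_ng)=E_n(u,\tilde v)+E_n(u,G_ng-\tilde v).$$
By Proposition 5(v) and (16), both terms are at most $Zh\varepsilon$ in absolute value. Hence $\|u-G_nu\|_n\le Zh\varepsilon$. On the range of $1-P_n$ we have $1-G_n\ge c/(1+c)$, so $\|u-P_nu\|_n\le Zh\varepsilon$. ∎

## G Equivalence of HLLE and LTSA

**Proof of Theorem 4.** Define $E_n'$ as $E_n$, with $Q_i'$ in place of $Q_i$. This is the form of $L_n-L_n^{\rm HLLE}$. The mixture has the form $E_n-(1-\theta)E_n'$, which lies between $\theta E_n$ and $E_n$. Its energy norm is therefore equivalent to $\|\cdot\|_A$.

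We have $Q_i'=Q_i'Q_i$. By (7) and $\hat z-z=O(h^2)$, the vector $h^{-2}Q_iu$ is within $O(hu_3^*)$ of a quadratic polynomial in $\hat z$. Hence
$$E_n'(u)\le Ch^2\|u\|_{3,*}^2 .$$
The Cauchy–Schwarz inequality proves the first claim of the theorem. It also transfers parts (i)–(iv) of Proposition 5, and the first bound in (v), to the mixture.

For the second bound in (v), note that (11) holds for $E_n'$ and $Q_i'$. The polynomial $\pi$ in (13) is odd and orthogonal to linear functions on $D$, so it is orthogonal to all polynomials of degree at most two. If $h+\xi_i+\chi(X_i)$ is small, the empirical Gram matrix of these polynomials is uniformly nondegenerate. It follows that
$$Q_i'\pi=\pi+O\big(h+\xi_i+\chi(X_i)\big).$$
Otherwise this estimate is trivial. Thus (13) holds with $Q_i'$, and the proof of (v) applies to $E_n'$.

Appendices D–F use the matrix only through its positive semidefiniteness, Lemma 3 and Proposition 5. They therefore apply to the mixture. ∎
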